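\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,stmaryrd}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thrm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{propo}[thrm]{Proposition}
\newtheorem{defn}[thrm]{Definition}

\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\overline{\mathcal{S}}}
\newcommand{\cone}[1]{\llbracket #1 \rrbracket}

\begin{document}

\title[Algorithmic probability from noncomputable measures]{Algorithmic probability \\ from noncomputable measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sterkenburg showed that the universal transformations of a continuous computable measure are exactly the a priori semimeasures. We show that computability is not needed for this, and identify the condition that replaces it. A measure $\mu$ is almost computable if there is a semicomputable semimeasure $\nu$ such that $\mu+\delta\nu$ is semicomputable for each rational $\delta>0$. Among measures with computably enumerable support, continuity and almost computability are necessary for Sterkenburg's conclusion. They are also sufficient for finite mixtures of computable measures with arbitrary real weights, for product measures, and for exchangeable measures, though not in general. In particular, the conclusion holds for a product measure that computes the halting problem and is singular to every computable measure. We also show that a single universal machine can transform finitely many continuous computable measures into the same prescribed a priori semimeasure.
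\end{abstract}

\maketitle

\section{Introduction}
Algorithmic probability, in the sense of Solomonoff \cite{Sol64} and Levin \cite{ZL70}, is the distribution $\lambda_U$ of the output of a universal monotone machine $U$ whose input is drawn from the uniform measure $\lambda$. As $U$ varies we obtain the class $\cA$ of \emph{a priori semimeasures}. Wood, Sunehag and Hutter \cite{WSH13} identified $\cA$ with the class of universal mixtures, and Young \cite{You26} has extended this to further families of mixtures.

Sterkenburg \cite{Ste17} showed that the fair coin can be exchanged for other sources. Call a measure $\mu$ \emph{admissible} if its transformations $\mu_U$, by the universal machines $U$ compatible with it, form exactly the class $\cA$. His theorem says that every continuous computable measure is admissible. Grau-Moya et al.\ \cite[Theorem 9]{GM24} gave an independent proof of the inclusion $\{\mu_U\}_U\subseteq\cA$ for such measures of full support; see also the survey \cite{Ste26}. To our knowledge, every version of the result so far assumes that $\mu$ is computable.

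The assumption looks unavoidable. A universal machine copies its input with positive probability, every element of $\cA$ is semicomputable, and a semicomputable probability measure is computable. Must an admissible measure then be computable?

Our main result, Theorem \ref{thrm:main}, gives the condition that takes the place of computability. We call $\mu$ \emph{almost computable} if it becomes semicomputable when an arbitrarily small multiple of one fixed semicomputable semimeasure is added. Suppose that the strings of positive $\mu$-measure can be computably enumerated, as they can if $\mu$ is computable or has full support. We prove that if $\mu$ is admissible, then it is continuous and almost computable. We prove the converse for two classes. The first consists of the finite mixtures of computable measures, with arbitrary real weights, and so covers Sterkenburg's theorem. The second is defined by an independence property, with no assumption of effectiveness on the probabilities, and includes the continuous product measures and the continuous exchangeable measures.

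The admissible measures so obtained can be far from computable: one of them computes the halting problem and is singular to every computable measure (Theorem \ref{thrm:sing}). The computable case is strengthened too. Where Sterkenburg matches a change of measure with a change of machine, we show that one universal machine can serve finitely many measures at once (Theorem \ref{thrm:one}).

These results are proved in Section \ref{sec:adm}. The rest of this section fixes notation (Subsection \ref{sub:not}), recalls the facts about machines that we need (Subsection \ref{sub:mach}), and shows how to transform several measures simultaneously (Subsection \ref{sub:sim}).

\subsection{Notions and notation}\label{sub:not}

\subsubsection*{Strings and measures}
We write $\B^*$ and $\B^\omega$ for the finite and the infinite bit strings, $\epsilon$ for the empty string, $\preccurlyeq$ for the prefix order, and $\cone{\sigma}$ for the cone of infinite extensions of $\sigma$; similarly for sets of strings. A \emph{measure} is any Borel probability measure on $\B^\omega$. It is \emph{continuous} if it has no atoms, or equivalently if $\max_{|\sigma|=n}\mu(\sigma)\to0$, where $\mu(\sigma):=\mu(\cone{\sigma})$. A string $\rho$ is \emph{positive} for $\mu$ if $\mu(\rho)>0$, and then $\mu^\rho(\sigma):=\mu(\rho\sigma)/\mu(\rho)$. We say that $\mu$ has \emph{c.e.\ support} if its positive strings form a c.e.\ set.

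\subsubsection*{Semimeasures}
A \emph{semimeasure} is a function $\nu:\B^*\to[0,\infty)$ with $\nu(\sigma)\geq\nu(\sigma0)+\nu(\sigma1)$. We allow its \emph{mass} $\|\nu\|:=\nu(\epsilon)$ to exceed $1$. \emph{Semicomputable} always means lower semicomputable. Let $\cS$ be the class of semicomputable semimeasures, and $\cM$ the subclass of those with mass at most $1$. A sequence is \emph{uniformly in $\cS$} if one algorithm approximates all of its members from below.

\subsubsection*{Reals}
A real is \emph{left-c.e.} if it is the limit of a computable nondecreasing sequence of rationals, \emph{right-c.e.} if its negative is left-c.e., and \emph{d.c.e.} if it is a difference of two left-c.e.\ reals. The d.c.e.\ reals form a field \cite{AWZ00}. Fix a Martin-L\"of random left-c.e.\ real $\Omega>0$. We use the following theorem of Barmpalias and Lewis-Pye \cite{BLP17}, in the extended form due to Miller \cite{Mil17}.

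\begin{thrm}[Barmpalias and Lewis-Pye; Miller]
There is a real-valued derivation $\partial$ on the field of d.c.e.\ reals with $\partial\Omega=1$, such that $\partial r=0$ if and only if $r$ is not Martin-L\"of random. If $\partial r>0$ then $r$ is left-c.e., and if $\partial r<0$ then $r$ is right-c.e.
\end{thrm}

Thus the nonrandom d.c.e.\ reals form a field $\K$, which contains the computable reals. Every left-c.e.\ real $x$ has $\partial x\geq0$, since otherwise it would be both computable and random. It follows that
\begin{equation}\label{eq:K}
r\in\K\iff
\begin{array}{l}\text{there is a left-c.e.\ $x\geq0$ such that $\delta x+r$ and $\delta x-r$}\\ \text{are left-c.e.\ for all rational $\delta>0$.}\end{array}
\end{equation}
From left to right take $x=\Omega$; from right to left note that $|\partial r|\leq\delta\,\partial x$ for all $\delta$.

\subsection{Monotone machines and transformations}\label{sub:mach}

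\subsubsection*{Machines}
A (\emph{monotone}) \emph{machine} is a c.e.\ set $M$ of pairs $(\rho,\sigma)$ of strings in which comparable inputs $\rho$ have comparable outputs $\sigma$. Put
$$D_M(\sigma):=\{\rho:(\rho',\sigma')\in M\text{ for some }\rho'\preccurlyeq\rho\text{ and }\sigma'\succcurlyeq\sigma\}.$$
These sets are closed under extension, shrink as $\sigma$ is extended, and are disjoint for incomparable $\sigma$. The \emph{domain} of $M$ is $\cone{D_M(\epsilon)}$. Two machines \emph{agree} on $X\in\B^\omega$ if $X\in\cone{D_M(\sigma)}$ holds for the same strings $\sigma$ for both. We use three operations on machines:
\begin{align*}
\rho M&:=\{(\rho\tau,\sigma):(\tau,\sigma)\in M\},\\
M/\rho&:=\{(\tau,\sigma):\rho\tau\in D_M(\sigma)\},\\
N\circ M&:=\{(\rho,\sigma):\rho\in D_M(\tau)\text{ for some }\tau\in D_N(\sigma)\}.
\end{align*}

\subsubsection*{Transformations}
The \emph{transformation} of a semimeasure $\nu$ by $M$ is
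$$\nu_M(\sigma):=\sum\{\nu(\rho):\rho\text{ minimal in }D_M(\sigma)\}.$$
For a measure $\mu$ this is the usual $\mu_M(\sigma)=\mu(\cone{D_M(\sigma)})$. The map $\nu\mapsto\nu_M$ is linear and preserves pointwise order. The value $\nu_M(\sigma)$ is also the supremum of the sums of $\nu$ over finite prefix-free subsets of $D_M(\sigma)$. Hence $\nu_M$ is a semimeasure with $\|\nu_M\|\leq\|\nu\|$, and $\nu\in\cS$ implies $\nu_M\in\cS$, uniformly. From the definitions, $\nu_{N\circ M}=(\nu_M)_N$, and $\mu_{\rho M}=\mu(\rho)\mu^\rho_M$ for positive $\rho$. Transformations add over unions of machines with disjoint domains.

The next theorem goes back to \cite{ZL70}. For constructions, which are uniform, see \cite{Day11} and \cite[Theorem 1.4]{Ste17}.

\begin{thrm}[Levin]\label{thrm:levin}
From indices of a continuous computable measure $\gamma$ and of $\nu\in\cM$ one can compute an index of a machine $M$ with $\gamma_M=\nu$.
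\end{thrm}

\subsection{Simultaneous transformations}\label{sub:sim}
We need a version of Theorem \ref{thrm:levin} for several measures and one machine. It comes from an effective form of the theorem of Lyapunov \cite{Lya40} and of Dvoretzky, Wald and Wolfowitz \cite{DWW51}, by which a randomized choice can be replaced with a deterministic one under finitely many atomless measures.

Throughout this subsection $\gamma_1,\dots,\gamma_d$ are linearly independent continuous computable measures. Let $\bar\gamma$ be their average, and write $\gamma(A):=(\gamma_1(A),\dots,\gamma_d(A))$.

\subsubsection*{Frames}
A \emph{frame} is a union of $d$ disjoint cones $C_1,\dots,C_d$ whose vectors $\gamma(C_j)$ are linearly independent. An open set is \emph{full} if the vectors of its clopen subsets span $\mathbb{R}^d$. By linear independence, $\B^\omega$ is full. In a full set, the cones of any one sufficiently large length already span $\mathbb{R}^d$. So a set is full if and only if it contains a frame, and then it contains frames of arbitrarily small $\bar\gamma$-measure. By continuity of the determinant, a full set stays full when a clopen set of small enough measure is removed. Fullness of an effectively open set is a c.e.\ property.

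A \emph{region} is a full effectively open set $G$ for which $\gamma(G)$ is computable; it is specified by indices for both.

\subsubsection*{Rules}
A \emph{rule} is a function $f:\B^\omega\to(0,1)$ that depends on finitely many bits and has computable values. To \emph{adjust $f$ by a vector $v$} on a frame $F=\bigcup_jC_j$ is to solve $v=\sum_jt_j\gamma(C_j)$ and add $t_j$ to $f$ on $C_j$. This adds $v$ to $\int_Ff\,d\gamma$. Since $f$ is bounded away from $0$ and $1$, we can compute a rational $\eta(f,F)>0$ such that the result is again a rule whenever $v$ is computable and has Euclidean norm $|v|<\eta(f,F)$.

\begin{lmm}\label{lmm:split}
From a region $G$ and a rule $f$ one can compute disjoint regions $G^0,G^1\subseteq G$ with $\gamma(G^1)=\int_Gf\,d\gamma$ and $\gamma(G^0)=\gamma(G)-\gamma(G^1)$.
\end{lmm}

\begin{proof}\renewcommand{\qedsymbol}{}
We build rules $f_s$ and increasing disjoint clopen sets $A^0_s,A^1_s\subseteq G$. The remainder $R_s:=G\setminus(A^0_s\cup A^1_s)$ will always be full, and we maintain
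\begin{equation}\label{eq:inv}
\gamma(A^1_s)+\int_{R_s}f_s\,d\gamma=\int_Gf\,d\gamma.
\end{equation}
\end{proof}

\begin{proof}[Construction]\renewcommand{\qedsymbol}{}
Start with $A^0_0=A^1_0=\emptyset$ and $f_0=f$. At stage $s$, search for a frame $F\subseteq R_s$ and disjoint full clopen sets $B^0,B^1\subseteq R_s\setminus F$, with union $B$, such that
$$\bar\gamma(R_s\setminus B)<2^{-s}\quad\text{and}\quad|v|<\eta(f_s,F),\quad\text{where }v:=\int_Bf_s\,d\gamma-\gamma(B^1).$$
Put $A^b_{s+1}:=A^b_s\cup B^b$, and let $f_{s+1}$ be $f_s$ adjusted by $v$ on $F$.
\end{proof}

\begin{proof}[Verification]
The adjustment preserves \eqref{eq:inv}, and $R_{s+1}$ is full because it contains $F$. The conditions of the search are c.e., so it terminates if they can be met.

Take a frame $F\subseteq R_s$ so small that $\bar\gamma(F)<2^{-s}$ and $R_s\setminus F$ is full. Take a full clopen $B\subseteq R_s\setminus F$ with $\bar\gamma(R_s\setminus B)<2^{-s}$. For large $n$, the set $B$ is a union of cones of length $n$ on each of which $f_s$ is constant. Put each of them, independently, into $B^1$ with probability $f_s$ and into $B^0$ otherwise. Then $v$ has mean $0$, and
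$$\mathbb{E}|v|^2\leq\sum_i\sum_{|\tau|=n}\gamma_i(\tau)^2\leq\sum_i\max_{|\tau|=n}\gamma_i(\tau)\longrightarrow0.$$
So some partition of $B$ has $|v|<\eta(f_s,F)/2$. Now $B$ contains two disjoint frames of arbitrarily small measure. Moving one into $B^0$ and the other into $B^1$ makes both sets full and keeps $|v|<\eta(f_s,F)$.

Let $G^b:=\bigcup_sA^b_s$. These sets are full and effectively open. As $\bar\gamma(R_{s+1})<2^{-s}$, their vectors are computable, and by \eqref{eq:inv} they have the stated values.
\end{proof}

\begin{cor}\label{cor:sim}
For every region $G$ and every $\nu\in\cM$ there is a machine $N$ with domain in $G$ such that $(\gamma_i)_N=\gamma_i(G)\,\nu$ for all $i$.
\end{cor}

\begin{proof}
Let $G_\epsilon:=G$, and split each $G_\sigma$ into $G_{\sigma0}$ and $G_{\sigma1}$ by the constant rule $1/2$. The machine $E:=\{(\rho,\sigma):\cone{\rho}\subseteq G_\sigma\}$ transforms $\gamma_i$ into $\gamma_i(G)\lambda$. Take $N:=M\circ E$, where $\lambda_M=\nu$.
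\end{proof}

\section{The admissible measures}\label{sec:adm}
Subsection \ref{sub:ap} describes the class $\cA$ and obtains its elements from several measures by one machine. Subsection \ref{sub:ac} introduces almost computability and the second of our two classes of measures. Subsection \ref{sub:char} proves the characterization. Subsection \ref{sub:ex} gives two examples that mark its scope, and closes with a discussion.

\subsection{A priori semimeasures}\label{sub:ap}

\subsubsection*{Universal machines}
A uniformly c.e.\ enumeration $\{M_e\}_e$ of all machines is \emph{acceptable} if an index in it can be computed from any c.e.\ index of a machine. By the Recursion Theorem, for every computable $g$ there are then infinitely many $e$ with $M_e=M_{g(e)}$. A \emph{universal machine} is one of the form
$$U=\bigcup_e\rho_eM_e,$$
where $\{M_e\}_e$ is acceptable and $\{\rho_e\}_e$ is a computable sequence of pairwise incomparable \emph{code words}.\footnote{Acceptability, and the absence of output on inputs that begin with no code word, are both used in the proofs of \cite{Ste17}; the latter is explicit in \cite{WSH13}. Statement numbers for \cite{Ste17} refer to the arXiv version.} It is \emph{compatible} with $\mu$ if all its code words are positive. It lies \emph{above} $\rho$ if they all extend $\rho$.

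\begin{lmm}\label{lmm:patch}
Let $\mu$ be continuous with c.e.\ support.
\begin{enumerate}[(a)]
\item From a positive $\rho$ one can compute a compatible universal machine above $\rho$.
\item If $V$ is such a machine and $N$ is any machine, then some compatible universal machine agrees with $V$ on $\cone{\rho}$ and with $N$ almost everywhere else.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) By continuity, every positive string has two incomparable positive extensions, and we can find them. Use one as a code word and repeat with the other.

(b) For each positive $\rho'\neq\rho$ of length $|\rho|$, add $\rho'$ as a code word for $N/\rho'$. Adding finitely many machines keeps an enumeration acceptable.
\end{proof}

\subsubsection*{Admissibility}
Let $\cA$ be the class of all $\lambda_U$ with $U$ universal. We fix a universal machine $U_0$ and write $\xi:=\lambda_{U_0}$.

\begin{defn}
A measure $\mu$ is \emph{admissible} if $\{\mu_U\}_U=\cA$, where $U$ ranges over the universal machines compatible with $\mu$.
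\end{defn}

We compare semimeasures by asking whether their difference is in $\cS$, much as Solovay reducibility compares left-c.e.\ reals \cite[Chapter 9]{DH10}. Parts (a) and (b) of the next lemma are known in substance; see \cite{WSH13}, \cite[Lemma 1]{LH15} and \cite{You26}.

\begin{lmm}\label{lmm:A}
\leavevmode
\begin{enumerate}[(a)]
\item If $\zeta\in\cA$ and $\nu\in\cS$, then $\zeta-c\nu\in\cS$ for some rational $c>0$.
\item $\zeta\in\cA$ if and only if $\|\zeta\|<1$ and $\zeta-c\xi\in\cS$ for some rational $c>0$.
\item Let $\zeta\in\cA$, and let $\{\nu_k\}_k$ be uniformly in $\cS$ with $\|\nu_k\|=O(2^{-k})$. Then for some $k_0$ the sequence $\{\zeta-\nu_k\}_{k\geq k_0}$ is uniformly in $\cS$.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) We have $\zeta=\sum_e2^{-|\rho_e|}\lambda_{M_e}$, and by Theorem \ref{thrm:levin} one of the terms is a positive rational multiple of $\nu$.

(b) The conditions are necessary by (a), and because the empty machine has a code word. Conversely, choose $n\geq1$ with $2^{-n}\leq\min\{c,1-\|\zeta\|\}$. Then $(\zeta-2^{-n}\xi)/(1-2^{-n})$ is in $\cM$, so it equals some $\lambda_N$. The union of $0^nU_0$ with the machines $\rho N$, for the other strings $\rho$ of length $n$, is universal and transforms $\lambda$ into $\zeta$.

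(c) By (a), $\zeta=\pi+c\sum_jj\nu_j$ for some $\pi\in\cS$ and rational $c>0$. For $k\geq1/c$,
\[\zeta-\nu_k=\pi+c\sum_{j\neq k}j\nu_j+(ck-1)\nu_k\]
is a sum of nonnegative terms that are uniformly in $\cS$.
\end{proof}

\subsubsection*{One machine for several measures}
A universal machine has to run every machine on raw input, and this part of it may respond differently to different measures. We make that part small and cancel the differences elsewhere.

\begin{thrm}\label{thrm:one}
Let $\gamma_1,\dots,\gamma_d$ be continuous computable measures and let $\zeta\in\cA$. There is a universal machine $U$, compatible with their average, such that
$$(\gamma_1)_U=\dots=(\gamma_d)_U=\zeta.$$
\end{thrm}

\begin{proof}
We may pass to a maximal linearly independent subfamily. The other measures are linear combinations of its members with coefficients that sum to $1$, so the conclusion for them follows by linearity.

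Let $\mathbf{1}:=(1,\dots,1)$, and let $\mathbf{u}_j$ be the $j$th unit vector. Choose a rational $q$ with $\|\zeta\|<q<1$, and put $h:=(1-q)/(2d+2)$. Lemma \ref{lmm:split}, applied repeatedly with constant rules, gives disjoint regions $G_0,H_0,H_1,\dots,H_d$ with $\gamma(G_0)=q\mathbf{1}$ and $\gamma(H_j)=2h\mathbf{1}$. For a small enough rational $t>0$ and each $j\geq1$, we can adjust the rule $1/2$ by $-t\mathbf{u}_j$ on a frame in $H_j$. The lemma then gives regions $G_j\subseteq H_j$ with $\gamma(G_j)=h\mathbf{1}-t\mathbf{u}_j$.

From $k$ we can compute a string $\rho$ with $\cone{\rho}\subseteq H_0$ and $0<\bar\gamma(\rho)<2^{-k}$, and a $\bar\gamma$-compatible universal machine $V$ above $\rho$. Put
$$\nu_j:=(\gamma_j)_V/t\quad(1\leq j\leq d),\qquad\nu_0:=\Big(\zeta-h\sum_{j\geq1}\nu_j\Big)\Big/q.$$
For $j\geq1$ the $\nu_j$ are in $\cS$, uniformly in $k$, with masses $O(2^{-k})$. By Lemma \ref{lmm:A}(c) we can fix $k$ so large that $\nu_0,\dots,\nu_d\in\cM$. Let $N$ be the union of the machines that Corollary \ref{cor:sim} gives for the pairs $(G_j,\nu_j)$, and combine $V$ and $N$ into $U$ by Lemma \ref{lmm:patch}(b). Then
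\[(\gamma_i)_U=(\gamma_i)_V+\sum_{j\geq0}\gamma_i(G_j)\nu_j=t\nu_i+q\nu_0+h\sum_{j\geq1}\nu_j-t\nu_i=\zeta.\qedhere\]
\end{proof}

\subsection{Almost computable measures}\label{sub:ac}

\begin{defn}
Let $\bS$ be the class of semimeasures $\alpha$ for which there is $\nu\in\cS$ such that $\alpha+\delta\nu\in\cS$ for every rational $\delta>0$. A measure in $\bS$ is \emph{almost computable}.
\end{defn}

No uniformity in $\delta$ is required; with it we would only recover $\cS$. One can always take $\nu=\xi$: with $c$ as in Lemma \ref{lmm:A}(a), we have $\alpha+\delta\xi=(\alpha+c\delta\nu)+\delta(\xi-c\nu)$.

\begin{lmm}\label{lmm:clo}
Let $\alpha\in\bS$, and let $c>0$ be rational.
\begin{enumerate}[(a)]
\item $\bS$ contains $\cS$ and is closed under addition, under transformations, and under multiplication by nonnegative elements of $\K$.
\item If $\alpha\geq c\lambda$, then $\alpha-c\lambda\in\bS$.
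\item If $\zeta\in\cA$ and $\|c\zeta+\alpha\|<1$, then $c\zeta+\alpha\in\cA$.
\item If $\mu$ is almost computable, and $G,G'$ are disjoint effectively open sets with $\mu(G)+\mu(G')=1$, then $\mu(G)\in\K$.
\item If $\{\nu_k\}_k$ is uniformly in $\cS$ with $\|\nu_k\|=O(2^{-k})$, and $\mu$ is a measure with $\mu+\nu_k\in\cS$ for each $k$, then $\mu$ is almost computable.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) Addition and transformations are immediate by linearity. Let $0\leq r\in\K$, and take $x$ as in \eqref{eq:K}. Then $\nu:=x(\alpha+\xi)+(r+x)\xi$ is in $\cS$, and for rational $0<\delta\leq1$,
$$r\alpha+\delta\nu=(r+\delta x)(\alpha+\delta\xi)+\delta(2-\delta)x\xi\in\cS.$$

(b) Since $\lambda$ is additive and computable, subtracting $c\lambda$ preserves the semimeasure inequality and semicomputability.

(c) Take a rational $\delta>0$ with $c\zeta-2\delta\xi\in\cS$. Adding $\alpha+\delta\xi$ gives $c\zeta+\alpha-\delta\xi\in\cS$, and Lemma \ref{lmm:A}(b) applies.

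(d) Take machines $M,M'$ with domains $G,G'$. The reals $\mu(G)+\delta\|\xi_M\|$ and $1-\mu(G)+\delta\|\xi_{M'}\|$ are masses of transformations of $\mu+\delta\xi$, hence left-c.e. Apply \eqref{eq:K} with $x:=\|\xi_M\|+\|\xi_{M'}\|$.

(e) For rational $0<\delta\leq1$ we have $\delta\xi\in\cA$. So $\delta\xi-\nu_k\in\cS$ for some $k$, by Lemma \ref{lmm:A}(c). Add $\mu+\nu_k$.
\end{proof}

\subsubsection*{Measures that contain coins}
A machine cannot consult the probabilities of a noncomputable source. It can still exploit independence.

\begin{defn}\label{def:coins}
A measure $\mu$ \emph{contains coins} if there are uniformly partial computable functions $T_j$ from nonempty strings to bits, each with prefix-free domain, such that
\begin{enumerate}
\item $\mu$-almost every $X$ splits into \emph{blocks}, $X=\tau_0\tau_1\cdots$, with $\tau_j\in\operatorname{dom}T_j$;
\item each \emph{coin} $Y_j:=T_j(\tau_j)$ is independent of the family $(\tau_i)_{i\neq j}$;
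\item $\sum_j\min\{\mu(Y_j=0),\mu(Y_j=1)\}=\infty$.
\end{enumerate}
\end{defn}

The splitting is unique. Applying (2) repeatedly, we find for every $m$ that
\begin{gather}
(\tau_0,\dots,\tau_{m-1}),\ Y_m,\ Y_{m+1},\dots\quad\text{are independent,}\label{eq:past}\\
Y_0,\dots,\ Y_{m-1},\ (\tau_j)_{j\geq m}\quad\text{are independent.}\label{eq:future}
\end{gather}

Here are three kinds of example.
\begin{itemize}
\item Every continuous product measure contains coins, with single bits as blocks. If (3) failed, the sequence of likelier bits would be an atom.
\item Every mixture of homogeneous Markov chains on $\{0,1\}$ with positive transition probabilities contains coins, whatever the mixing measure. In the manner of von Neumann \cite{vN51} and Elias \cite{Eli72}, read groups of four bits and end a block at the first group that equals $0010$ or $0100$. The coin tells which. Exchanging these two groups changes no probability, so the coin is fair and (2) holds. By de Finetti's theorem this covers every continuous exchangeable measure.
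\item For any measure $\pi$, let $\lambda\oplus\pi$ draw the even bits from $\lambda$ and, independently, the odd bits from $\pi$. It contains coins, with pairs of bits as blocks and their first bits as coins.
\end{itemize}

It is a standard fact that taking parities of independent bits reduces their bias. We need that it also reduces the total variation of computable approximations to the bias.

\begin{lmm}\label{lmm:pur}
Let $\mu$ be almost computable and contain coins.
\begin{enumerate}[(a)]
\item From $k$ one can compute $m$ such that every value of $(Y_0,\dots,Y_{m-1})$ has probability at most $2^{-k}$.
\item From $m$ and $k$ one can compute a machine $P_{m,k}$ and an index of a left-c.e.\ real $a\in[1,1+2^{-k}]$ with the following properties. The output of $P_{m,k}$ is almost surely infinite and a function of $(Y_j)_{j\geq m}$. Its law $\beta$ satisfies $a\beta-\lambda\in\cS$, uniformly in $m$ and $k$.
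\end{enumerate}
\end{lmm}

\begin{proof}
For a finite interval $I$, let $Y_I$ be the parity of the coins $Y_j$ with $j\in I$, and let $b_I:=\mathbb{E}(-1)^{Y_I}$ be its bias. Biases multiply over disjoint intervals. Let $M$ be the machine that outputs $Y_I$, and for each bit $y$ put
$$u_y:=(\mu+\xi/8)_M(y),\qquad v_y:=(\xi/8)_M(y).$$
These reals are left-c.e., uniformly in $I$. They satisfy $\mu(Y_I=y)=u_y-v_y$, $v_0+v_1\leq1/8$ and $u_0+u_1\leq9/8$. Hence $b_I=(u_0+v_1)-(u_1+v_0)$ has, uniformly in $I$, a computable rational approximation that starts at $0$ and has total variation at most $2$.

Call $I$ \emph{good} if $u_0,u_1>3/8$. This is a c.e.\ condition, and it implies that both values of $Y_I$ have probability above $1/4$, so that $|b_I|<1/2$. By (3) of Definition \ref{def:coins}, the bias of $[m,n)$ tends to $0$ as $n\to\infty$, so $[m,n)$ is good for large $n$. We can therefore compute a partition of $[m,\infty)$ into consecutive good intervals.

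(a) Let $[0,m)$ consist of $3k$ good intervals. A value of $(Y_0,\dots,Y_{m-1})$ determines their $3k$ independent parities, so it has probability at most $(3/4)^{3k}\leq2^{-k}$.

(b) Truncate the approximations for good intervals to $[-1/2,1/2]$; this does not increase their variation. The product of $\ell$ truncated approximations has variation at most $2\ell\cdot2^{-(\ell-1)}$. By grouping good intervals, we can thus compute a partition of $[m,\infty)$ into intervals $J_0,J_1,\dots$ and approximations $z_{i,s}\in[-1/2,1/2]$ to $z_i:=b_{J_i}$, with $z_{i,0}=0$ and total variation $w_i\leq2^{-k-i-3}$.

Let $P_{m,k}$ output $Y_{J_0}Y_{J_1}\cdots$, and put $a:=\exp(2\sum_iw_i)$. The $w_i$ are uniformly left-c.e., so $a$ is left-c.e., and $1\leq a\leq1+2^{-k}$. Let $w_{i,s}$ be the variation up to step $s$. The functions $\log(1\pm z)$ are $2$-Lipschitz on $[-1/2,1/2]$. So for either sign, $\exp(2w_{i,s})(1\pm z_{i,s})$ starts at $1$ and is nondecreasing in $s$. Consequently, in
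$$a\beta(\sigma)=\lambda(\sigma)\prod_{i<|\sigma|}\exp(2w_i)\big(1+(-1)^{\sigma(i)}z_i\big)\prod_{i\geq|\sigma|}\exp(2w_i),$$
the terms of both products are uniformly left-c.e.\ and at least $1$. Thus $a\beta-\lambda$ is nonnegative and semicomputable. It is also additive.
\end{proof}

\subsection{The characterization}\label{sub:char}
By a \emph{finite mixture} we mean a measure $\sum_{i=1}^dp_i\gamma_i$, where the $\gamma_i$ are computable measures and the $p_i$ are arbitrary positive reals with sum $1$. Every finite mixture has c.e.\ support.

\begin{thrm}\label{thrm:main}
Let $\mu$ be a measure with c.e.\ support. If $\mu$ is admissible, then it is continuous and almost computable. If $\mu$ is a finite mixture or contains coins, then
$$\{\mu_U\}_U=\cA\iff\mu\text{ is continuous and almost computable},$$
where $U$ ranges over the universal machines compatible with $\mu$.
\end{thrm}

Sterkenburg's result \cite[Theorem 2.5]{Ste17} is the implication from right to left for a mixture with one component. We begin with necessity.

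\begin{propo}\label{propo:nec}
An admissible measure $\mu$ with c.e.\ support is continuous and almost computable.
\end{propo}

\begin{proof}
Suppose that $\mu(\{X\})=a>0$. Take a rational $0<c<a/2$ and $n$ with $2^{-n}<a/2$. Then $\zeta:=(1-c)\lambda+c\xi$ is in $\cA$, so $\zeta=\mu_U$ for some $U$. Each $\sigma$ of length $n$ has $\zeta(\sigma)<a$, so $X\notin\cone{D_U(\sigma)}$. This gives $1-c\leq\sum_{|\sigma|=n}\zeta(\sigma)\leq1-a$, a contradiction. Hence $\mu$ is continuous.

Now fix a rational $0<\delta\leq1$. Since $\delta\xi\in\cA$, there is a compatible $U=\bigcup_e\rho_eM_e$ with $\mu_U=\delta\xi$. From $e$ we can compute incomparable positive extensions $\sigma_0,\sigma_1$ of $\rho_e$, and compatible universal machines $V_0,V_1$ above them. By the Recursion Theorem we can fix $e$ with $\rho_eM_e=V_0\cup V_1$. For $i=0,1$ the machine
$$U\setminus V_i=V_{1-i}\cup\bigcup_{j\neq e}\rho_jM_j$$
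is universal and compatible, because interleaving an acceptable enumeration with a uniformly c.e.\ one yields an acceptable enumeration. So admissibility gives
\begin{equation}\label{eq:n1}
\delta\xi-\mu_{V_i}\in\cS.
\end{equation}

Let $C_0:=\cone{\sigma_1}$, and let $C_1$ be its complement, so that $C_i$ is disjoint from $\cone{\sigma_i}$. The machine $N_i:=\{(\rho,\rho):\cone{\rho}\subseteq C_i\}$ copies the inputs in $C_i$. Lemma \ref{lmm:patch}(b) and admissibility give
\begin{equation}\label{eq:n2}
\mu_{V_i}+\mu_{N_i}\in\cS.
\end{equation}
Since $\mu_{N_0}+\mu_{N_1}=\mu$, adding \eqref{eq:n1} and \eqref{eq:n2} for both $i$ yields $\mu+2\delta\xi\in\cS$.
\end{proof}

Next comes the inclusion $\{\mu_U\}_U\subseteq\cA$. The idea of fitting a machine to its own code word by a fixed point, which we have just used and now use again, is from \cite[Lemma 2.7]{Ste17}.

\begin{propo}\label{propo:into}
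Let $\mu$ be continuous and almost computable, and suppose that it is a finite mixture or contains coins. Then $\mu_U\in\cA$ for every compatible universal $U$.
\end{propo}

\begin{proof}
We first compute from any positive $\rho$ a machine $E_\rho$ such that $\mu^\rho_{E_\rho}$ is at least a positive multiple of $\lambda$. If $\mu=\sum_ip_i\gamma_i$, then every $\gamma_i$ is continuous. Find $i$ with $\gamma_i(\rho)>0$, and let $E_\rho$ transform $\gamma_i^\rho$ into $\lambda$. This suffices, as $\mu^\rho\geq p_i\gamma_i(\rho)\gamma_i^\rho$. If $\mu$ contains coins, let $E_\rho:=P_{|\rho|,0}/\rho$. The first $|\rho|$ blocks determine whether the input extends $\rho$. So by \eqref{eq:past}, conditioning on $\cone{\rho}$ does not change the output law of $P_{|\rho|,0}$, and this law is at least $\lambda/2$.

Let $U=\bigcup_e\rho_eM_e$ be compatible. By the Recursion Theorem, fix $e$ with $M_e=U_0\circ E_{\rho_e}$. Let $\alpha$ be the transformation of $\mu$ by $\rho_eE_{\rho_e}$. Then $\alpha\in\bS$, and $\alpha\geq c\lambda$ for some rational $c>0$. With $U':=\bigcup_{j\neq e}\rho_jM_j$ we have
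$$\mu_U=\alpha_{U_0}+\mu_{U'}=c\xi+(\alpha-c\lambda)_{U_0}+\mu_{U'}.$$
The last two terms are in $\bS$ by Lemma \ref{lmm:clo}(a) and (b). Also $\|\mu_U\|<1$, because the empty machine has a positive code word. Lemma \ref{lmm:clo}(c) gives $\mu_U\in\cA$.
\end{proof}

For the reverse inclusion we must hit a given element of $\cA$ exactly, although the bits supplied by Lemma \ref{lmm:pur} are only nearly fair. The next lemma finds a machine that allows in advance for its own error.

\begin{lmm}\label{lmm:fix}
Let $\mu$ be almost computable and contain coins. For every $\zeta\in\cA$ and every $m$ there is a machine $N$ with $\mu_N=\zeta$ whose behavior is almost surely determined by $(Y_j)_{j\geq m}$.
\end{lmm}

\begin{proof}
Fix an acceptable enumeration $\{M_e\}_e$. Let $a_e$ and $\beta_e$ be the real and the law that belong to $P_{m,e}$ in Lemma \ref{lmm:pur}(b). The semimeasures
$$\nu_e:=(a_e\beta_e-\lambda)_{M_e}$$
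are uniformly in $\cS$, and $\|\nu_e\|\leq a_e-1\leq2^{-e}$. By Lemma \ref{lmm:A}(c), and since $\|\zeta\|<1$, there is $e_0$ such that
$$a_e\zeta-\nu_e=(a_e-1)\zeta+(\zeta-\nu_e)$$
is in $\cM$, uniformly for $e\geq e_0$. Theorem \ref{thrm:levin} gives a computable $g$ with $\lambda_{M_{g(e)}}=a_e\zeta-\nu_e$ for all $e\geq e_0$. Take $e\geq e_0$ with $M_e=M_{g(e)}$. Then
$$a_e(\beta_e)_{M_e}=\lambda_{M_e}+\nu_e=a_e\zeta,$$
so $N:=M_e\circ P_{m,e}$ is as required.
\end{proof}

It remains to make the machine universal.

\begin{proof}[Proof of Theorem \ref{thrm:main}]
Let $\mu$ be continuous and almost computable, and let $\zeta\in\cA$. By Propositions \ref{propo:nec} and \ref{propo:into}, we only have to find, for each of the two classes, a compatible universal $U$ with $\mu_U=\zeta$. For a finite mixture, apply Theorem \ref{thrm:one} to its components; their average has the same positive strings as $\mu$.

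Suppose that $\mu$ contains coins. Given $k\geq1$, compute $m$ as in Lemma \ref{lmm:pur}(a). Find a positive string $\rho$ that consists of $m$ blocks, and let $y$ be the sequence of its coin values. Compute a compatible universal machine $V=\rho W$ above $\rho$. Put
$$p:=\mu(\rho),\qquad r:=\mu\big((Y_0,\dots,Y_{m-1})=y\big).$$
Then $p\leq r\leq2^{-k}$, and $p,r\in\K$ by Lemma \ref{lmm:clo}(d).

Let $L$ be the machine that discards the first $m$ blocks and runs $W$ on the rest. Let $L'$ be its restriction to the inputs whose first $m$ blocks have coin values $y$ but do not spell $\rho$. By \eqref{eq:future}, we have $r\mu_L=\mu_V+\mu_{L'}$. The semimeasures $\nu_k:=2^{-k}(\mu+\xi)_L$ are in $\cS$, uniformly in $k$, with masses at most $2^{1-k}$. By Lemma \ref{lmm:clo}(a),
$$\nu_k-\mu_V=2^{-k}\xi_L+(2^{-k}-r)\mu_L+\mu_{L'}\in\bS.$$

By Lemma \ref{lmm:A}(c), fix $k$ so large that $\zeta/2-\nu_k\in\cS$ and $\|\zeta\|<1-2^{-k}$. Then $\alpha:=\zeta/2-\mu_V$ is in $\bS$. The semimeasure
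$$\zeta':=\frac{\zeta-\mu_V}{1-p}=\frac{\zeta}{2}+\frac{p}{2(1-p)}\,\zeta+\frac{1}{1-p}\,\alpha$$
has mass below $1$. Since $\K$ is a field, Lemma \ref{lmm:clo}(a) and (c) give $\zeta'\in\cA$.

Take $N$ from Lemma \ref{lmm:fix} for $\zeta'$ and $m$. By \eqref{eq:past}, its behavior is independent of the event $\cone{\rho}$. Combining $V$ and $N$ into $U$ by Lemma \ref{lmm:patch}(b), we get
\[\mu_U=\mu_V+(1-p)\zeta'=\zeta.\qedhere\]
\end{proof}

\begin{cor}\label{cor:classes}
\leavevmode
\begin{enumerate}[(a)]
\item A finite mixture $\mu$ is admissible if and only if it is continuous and every $\mu(\sigma)$ is a d.c.e.\ real that is not Martin-L\"of random.
\item A product measure with c.e.\ support, or an exchangeable measure, is admissible if and only if it is continuous and almost computable.
\item For every measure $\pi$ with c.e.\ support, $\lambda\oplus\pi$ is admissible if and only if $\pi$ is almost computable.
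\end{enumerate}
\end{cor}

\begin{proof}
(a) If $\mu$ is almost computable, its values are in $\K$ by Lemma \ref{lmm:clo}(d). Conversely, let its values be in $\K$. By Carath\'eodory's theorem for cones, we may write $\mu=\sum_ip_i\gamma_i$ with $p_i>0$ and linearly independent $\gamma_i$. Evaluating at suitable strings gives a nonsingular linear system for the $p_i$ with all coefficients in $\K$. So $p_i\in\K$, and $\mu\in\bS$ by Lemma \ref{lmm:clo}(a).

(b) An exchangeable measure either has full support or is concentrated on the two constant sequences, so it has c.e.\ support. Now use the examples after Definition \ref{def:coins}.

(c) The measure $\lambda\oplus\pi$ is continuous, has c.e.\ support, and contains coins. If it is in $\bS$, so is its transformation $\pi$. Conversely, $\nu\mapsto\lambda\oplus\nu$ is a linear map on semimeasures that preserves $\cS$, and hence preserves $\bS$.
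\end{proof}

For instance, let the first bit be $1$ with probability $p$, and let all later bits be independent and fair. By (a), this measure is admissible exactly when $p$ is a nonrandom d.c.e.\ real.

\subsection{Two examples}\label{sub:ex}
A finite mixture is absolutely continuous with respect to a computable measure. Our first example shows that an admissible measure need not be. It is in the spirit of V'yugin's probabilistic machines whose outputs are, with probability close to $1$, random for no computable measure \cite{Vyu12,HP19}. As there, a strategy that waits forever costs only a little mass. The use of Hellinger sums to prove singularity goes back to Kakutani \cite{Kak48}.

\begin{thrm}\label{thrm:sing}
There is an admissible product measure, with all bit probabilities in $[1/4,3/4]$, that computes the halting problem and is singular to every computable measure.
\end{thrm}

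\begin{proof}\renewcommand{\qedsymbol}{}
We define biases $b_n$ and put $\mu(\sigma):=2^{-|\sigma|}\prod_{n<|\sigma|}(1+(-1)^{\sigma(n)}b_n)$. The biases are set by strategies $e=0,1,\dots$, each of which has at most one \emph{pending} position at a time. Let $\theta_e:=2^{-e-1}$, and compute a rational $q_e$ with
$$h_e:=\tfrac12\big(\sqrt{1+\theta_e}+\sqrt{1-\theta_e}\big)<q_e<1.$$
\end{proof}

\begin{proof}[Construction]\renewcommand{\qedsymbol}{}
At stage $s=\langle e,t\rangle$, strategy $e$ acts. If it has no pending position, it claims position $s$, which becomes pending. If it has a pending position $n$, it runs the search described below for $s$ steps. If the search returns a sign, the strategy \emph{settles} $n$ by setting $b_n:=\pm\theta_e$ with that sign, and $n$ ceases to be pending. A position that is never settled has $b_n=0$.

For $e=2i$, the search waits for $i$ to enter the halting set, and then returns $+$.

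For $e=2i+1$, the search treats the $i$th program as computing a measure $\gamma$. Let $n_1<\dots<n_j$ be the positions that the strategy has claimed, the last being pending. Let $\gamma_{(j)}$ and $\mu_{(j)}$ be the marginals on these positions, and put
$$H_j:=\sum_{x\in\{0,1\}^j}\sqrt{\gamma_{(j)}(x)\,\mu_{(j)}(x)}.$$
For either choice of the last sign, $\mu_{(j)}$ is known exactly. The search returns a sign as soon as the approximations supplied by the program, if correct, show that $H_j<q_e^j$ for that sign.
\end{proof}

\begin{proof}[Verification]
The first position claimed by strategy $2i$ has nonzero bias exactly when $i$ is in the halting set. So $\mu$ computes that set.

Suppose that program $i$ does compute a measure $\gamma$, and let $e=2i+1$. The average of $H_j$ over the two signs is
$$h_e\sum_{x\in\{0,1\}^{j-1}}\sqrt{\mu_{(j-1)}(x)}\sum_{y=0,1}\sqrt{\gamma_{(j)}(xy)/2}\ \leq\ h_eH_{j-1}.$$
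Starting from $H_0=1$, it follows by induction that every search succeeds and $H_j<q_e^j$ for all $j\geq1$. Let $A_j$ be the event that the bits $x$ at $n_1,\dots,n_j$ satisfy $\mu_{(j)}(x)>\gamma_{(j)}(x)$. Then $\gamma(A_j)+\mu(\B^\omega\setminus A_j)\leq H_j$. By the Borel--Cantelli lemma, $\mu$ and $\gamma$ are singular.

The measure $\mu$ is continuous and has full support, so it remains to show that it is almost computable. Let $\chi_e(\sigma):=0$ if strategy $e$ has a position below $|\sigma|$ that stays pending forever, and $\chi_e(\sigma):=1$ otherwise. No position below $|\sigma|$ is claimed after stage $|\sigma|$, so the $\chi_e$ are uniformly semicomputable. Therefore so are the functions
$$w_k(\sigma):=\prod_{e\geq k}\big(1+2\theta_e\chi_e(\sigma)\big).$$
They depend only on $|\sigma|$, do not increase with it, and satisfy $1\leq w_k\leq1+O(2^{-k})$.

We claim that the semimeasure $w_k\mu$ is semicomputable, for each fixed $k$. The forever pending positions of the strategies $e<k$ are finite information, from which we can compute the bias at every position these strategies claim. Given $\sigma$, run the construction up to stage $|\sigma|$. Suppose that a strategy $e\geq k$ then has a pending position $n<|\sigma|$, and consider the factor
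$$\big(1+(-1)^{\sigma(n)}b_n\big)\big(1+2\theta_e\chi_e(\sigma)\big)$$
of $w_k(\sigma)\mu(\sigma)$. It equals $1$ if $n$ is never settled. If $n$ is settled, we learn its value, which is at least $(1-\theta_e)(1+2\theta_e)\geq1$. So each of these finitely many factors can be approximated from below. The product of all other factors is computable. This proves the claim.

In particular $\kappa:=w_0\mu$ is in $\cS$, and hence so is $\kappa-\mu=(1-1/w_0)\kappa$. The semimeasures $\nu_k:=(w_k-1)\kappa$ are uniformly in $\cS$, with masses $O(2^{-k})$, and
$$\mu+\nu_k=w_k\mu+(w_k-1)(\kappa-\mu)\in\cS.$$
By Lemma \ref{lmm:clo}(e), $\mu$ is almost computable. By Corollary \ref{cor:classes}(b), it is admissible.
\end{proof}

The second example shows that the equivalence in Theorem \ref{thrm:main} needs some assumption on the form of $\mu$.

\begin{propo}\label{propo:counter}
There is a continuous, almost computable measure of full support that is not admissible.
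\end{propo}

\begin{proof}
Write $\lambda[\tau]$ for the uniform measure conditioned on $\cone{\tau}$, and list all strings as $\tau_0,\tau_1,\dots$. For each $i$, search for strings $\tau_i'\succcurlyeq\tau_i$ and $\sigma_i$ with $|\sigma_i|=i+2$ and $\tau_i'\in D_{U_0}(\sigma_i)$. Let $I$ be the c.e.\ set of $i$ for which the search succeeds, and put $\tau_i':=\tau_i$ for $i\notin I$. The measure
$$\mu:=\sum_i2^{-i-1}\lambda[\tau_i']$$
is continuous and has full support. The semimeasures $\nu_k:=\sum_{i\in I,\,i\geq k}2^{-i-1}\lambda[\tau_i]$ are uniformly in $\cS$, with masses at most $2^{-k}$, and
$$\mu+\nu_k=\sum_{i<k}2^{-i-1}\lambda[\tau_i']+\sum_{i\geq k}2^{-i-1}\lambda[\tau_i]+\sum_{i\in I,\,i\geq k}2^{-i-1}\lambda[\tau_i']\in\cS.$$
So $\mu$ is almost computable by Lemma \ref{lmm:clo}(e).

With $\mu$-probability $1$, the output of $U_0$ is not infinite or lies in $O:=\bigcup_{i\in I}\cone{\sigma_i}$, and $\lambda(O)\leq1/2$. If $\mu_{U_0}$ were in $\cA$, then $\mu_{U_0}\geq c\lambda$ for some $c>0$. For every $n$, with probability at least $c/2$ the output would then begin with a string of length $n$ that extends no $\sigma_i$. These events decrease with $n$. So with probability at least $c/2$ the output would be infinite and outside $O$, a contradiction.
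\end{proof}

\subsubsection*{Discussion}
Sterkenburg used his theorem to question the link between algorithmic probability and the principles of indifference and simplicity, to the extent that this link depends on the uniform measure. One could reply that a computable source is only a fair coin in a computable disguise, or that a change of source merely passes the same preference on to a different machine. Theorem \ref{thrm:sing} bears on the first reply: the class $\cA$ also arises from a source that is singular to every computable one. Theorem \ref{thrm:one} bears on the second: each a priori semimeasure arises from finitely many given continuous computable sources through the very same machine.

The source is nevertheless constrained. Among measures with c.e.\ support, almost computability is always necessary, and by Corollary \ref{cor:classes}(c) it is the only requirement on a source that is read alongside a fair coin. We have not characterized admissibility for arbitrary measures. Proposition \ref{propo:counter} shows that such a characterization needs a further condition, and we leave open what that condition is.

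\begin{thebibliography}{99}

\bibitem{AWZ00} K.~Ambos-Spies, K.~Weihrauch, and X.~Zheng. Weakly computable real numbers. \emph{Journal of Complexity}, 16:676--690, 2000.

\bibitem{BLP17} G.~Barmpalias and A.~Lewis-Pye. Differences of halting probabilities. \emph{Journal of Computer and System Sciences}, 89:349--360, 2017. arXiv:1604.00216.

\bibitem{Day11} A.~R. Day. Increasing the gap between descriptional complexity and algorithmic probability. \emph{Transactions of the American Mathematical Society}, 363:5577--5604, 2011.

\bibitem{DH10} R.~G. Downey and D.~R. Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem{DWW51} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific Journal of Mathematics}, 1:59--74, 1951.

\bibitem{Eli72} P.~Elias. The efficient construction of an unbiased random sequence. \emph{Annals of Mathematical Statistics}, 43:865--870, 1972.

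\bibitem{GM24} J.~Grau-Moya, T.~Genewein, M.~Hutter, L.~Orseau, et al. Learning universal predictors. arXiv:2401.14953, 2024.

\bibitem{HP19} R.~H\"olzl and C.~P. Porter. Degrees of randomized computability. arXiv:1907.07815, 2019.

\bibitem{Kak48} S.~Kakutani. On equivalence of infinite product measures. \emph{Annals of Mathematics}, 49:214--224, 1948.

\bibitem{LH15} J.~Leike and M.~Hutter. Bad universal priors and notions of optimality. In \emph{Proceedings of the 28th Conference on Learning Theory}, 2015.

\bibitem{Lya40} A.~A. Lyapunov. Sur les fonctions-vecteurs compl\`etement additives. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 4:465--478, 1940.

\bibitem{Mil17} J.~S. Miller. On work of Barmpalias and Lewis-Pye: A derivation on the d.c.e.\ reals. In \emph{Computability and Complexity}, Lecture Notes in Computer Science 10010. Springer, 2017.

\bibitem{Sol64} R.~J. Solomonoff. A formal theory of inductive inference, parts I and II. \emph{Information and Control}, 7:1--22, 224--254, 1964.

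\bibitem{Ste17} T.~F. Sterkenburg. A generalized characterization of algorithmic probability. \emph{Theory of Computing Systems}, 61(4):1337--1352, 2017. arXiv:1508.05733.

\bibitem{Ste26} T.~F. Sterkenburg. Solomonoff induction. arXiv:2603.20274, 2026.

\bibitem{vN51} J.~von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series}, 12:36--38, 1951.

\bibitem{Vyu12} V.~V. V'yugin. On empirical meaning of randomness with respect to parametric families of probability distributions. \emph{Theory of Computing Systems}, 50:296--312, 2012.

\bibitem{WSH13} I.~Wood, P.~Sunehag, and M.~Hutter. (Non-)equivalence of universal priors. In \emph{Algorithmic Probability and Friends}, Lecture Notes in Computer Science 7070. Springer, 2013. arXiv:1111.3854.

\bibitem{You26} N.~Young. Hierarchical Solomonoff induction: An unbounded machine learning model. arXiv:2608.01005, 2026.

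\bibitem{ZL70} A.~K. Zvonkin and L.~A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. \emph{Russian Mathematical Surveys}, 25(6):83--124, 1970.

\end{thebibliography}

\end{document}
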